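\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\tod}{\stackrel{d}{\rightarrow}}
\newcommand{\topr}{\stackrel{p}{\rightarrow}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Weighted Jackknife Empirical Likelihood with Data-driven Depth Weights: Limit Laws and the Sharp Outlier Threshold for Wilks' Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
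Weighted jackknife empirical likelihood (WJEL) was designed to protect inference from $U$-structure equations against outliers. Its Wilks theorem assumes deterministic weights, whereas the weights used in practice are sample depths. We derive the limit of the WJEL ratio for such data-driven weights, with or without nuisance parameters. Unless a depth-weighted moment vanishes, the ratio diverges at the true parameter. If that moment vanishes, the limit is an explicit weighted sum of chi-square variables. We then construct weights from the depth of screened pseudo-values and prove that they give the standard chi-square limit, with no loss of local power, for every non-degenerate square-integrable kernel. This limit persists when an adversary replaces $m$ observations, under a condition on $m$ and the tail of the first-order projection of the kernel. The condition is sharp for every kernel and distribution: when it fails, no statistic has the same level and local power.

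\vskip.2cm
\noindent{\bf Keywords:} Jackknife empirical likelihood; Data depth; Data-driven weights; Adversarial contamination; Wilks' theorem
\end{abstract}

\section{Introduction}

Empirical likelihood (EL), due to Owen (\cite{Owen}), gives confidence regions with a chi-square calibration and no parametric model. Jing, Yuan and Zhou (\cite{JYZ}) made it practical for $U$-statistics by applying it to jackknife pseudo-values. Li, Xu and Zhou (\cite{LXZ}) carried this jackknife empirical likelihood (JEL) over to non-smooth estimating equations with nuisance parameters.

A single outlier can stretch an EL region without bound (Tsao and Zhou \cite{TZ}). Glenn and Zhao (\cite{GZ}) and Jiang {\em et al.} (\cite{Jiang}) responded by weighting the likelihood. Sang, Dang and Zhao (\cite{SDZ}) introduced the weighted JEL (WJEL), with weights $\omega_{ni}$ proportional to the sample spatial depth. Their main theorem gives the limit $c\chi^2$, where $c=\lim\sum_in\omega_{ni}^2$. It assumes deterministic weights, so it covers neither their procedure nor a sample with arbitrary outliers. Their Remark 2.5 leaves data-driven weights as an open problem.

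Several neighbouring results are known. Estimating a depth changes the asymptotic variance of a depth-weighted mean (Zuo, Cui and He \cite{ZCH}, Mass\'e \cite{Masse}), and EL for a trimmed mean has a scaled chi-square limit (Qin and Tsao \cite{QT}). For a mean under adversarial contamination, trimming attains optimal error rates (Lugosi and Mendelson \cite{LM}, Oliveira, Orenstein and Rico \cite{OOR}). For $U$-statistics, robust estimators with deviation bounds were given by Joly and Lugosi (\cite{JL}), Minsker and Wei (\cite{MW}) and Laforgue, Staerman and Cl\'emen\c{c}on (\cite{LSC}). We know of no Wilks theorem for $U$-structure equations under data-driven depth weights or adversarial contamination.

This paper strengthens the theorem of \cite{SDZ} in two steps. First, we settle the open problem by finding the limit of the WJEL ratio for a class of weights that includes both deterministic and spatial-depth weights. We obtain a necessary and sufficient condition for the chi-square limit. It fails in simple examples, and the coverage probability can tend to zero. Second, we construct depth-based weights for which the chi-square limit does hold, simultaneously over all samples obtained by replacing $m$ observations. The admissible range of $m$ is determined by the projection of the kernel, which can have much lighter tails than the kernel itself. We prove that no procedure has a larger range.

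Section 2 presents the methods and theorems. Section 3 works out three examples, and Section 4 concludes. The regularity conditions and all proofs are in the Appendix.

\section{Methodology}

\subsection{Weighted JEL with $U$-structure equations}

Let $X_1,\dots,X_n$ be i.i.d.\ with distribution $F$ on $\R^d$, and let $X$ be a further copy. Let $H(x_1,\dots,x_k;\theta)$ be a measurable $\R^r$-valued kernel, symmetric in the $x$'s, and let $W_n(\theta)$ be its $U$-statistic. Put
\[
\tau(\theta)=\E H(X_1,\dots,X_k;\theta),\qquad h(x,\theta)=\E H(x,X_2,\dots,X_k;\theta),\qquad g=kh-(k-1)\tau .
\]
The true value $\theta_0$ satisfies $\tau(\theta_0)=0$, and $\Sigma=\E g(X,\theta_0)g(X,\theta_0)^T$. The pseudo-values are $\hat V_i=nW_n-(n-1)W_{n-1}^{(-i)}$, where $W_{n-1}^{(-i)}$ omits $X_i$. For a probability vector $(\omega_{ni})$, the WJEL ratio of \cite{SDZ} is
\begin{equation}\label{l}
l(\theta)=\inf\Big\{2n\sum_{i=1}^n\omega_{ni}\log\frac{\omega_{ni}}{p_i}:\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_i\hat V_i(\theta)=0\Big\}.
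\end{equation}
Terms with $\omega_{ni}=0$ are zero and $\inf\emptyset=\infty$. Equal weights give the JEL ratio $l_{\rm JEL}$.

When $\theta=(\alpha,\beta)\in\R^p\times B$, with nuisance parameter $\beta\in B\subset\R^q$ and $p+q=r$, the profile ratio is $l(\alpha)=\inf_{\beta\in B}l(\alpha,\beta)$. We call $\beta_*$ a {\em regular zero} of a continuous map $B\to\R^r$ if it is the only zero, it is interior to $B$, and the map has a derivative of rank $q$ there. For a positive definite $\Gamma$ and an $r\times q$ matrix $J$ of rank $q$, write
\[
P(\Gamma,J)=\Gamma^{-1}-\Gamma^{-1}J(J^T\Gamma^{-1}J)^{-1}J^T\Gamma^{-1}.
\]

\subsection{Weights based on the depth of the observations}

Let $D$ be a depth function, $F_n$ the empirical distribution, and $a_{ni}\ge0$ deterministic numbers with average one and $n^{-1}\sum_ia_{ni}^2\to c_a$. Consider
\begin{equation}\label{om}
\omega_{ni}=\frac{a_{ni}D(X_i;F_n)}{\sum_ja_{nj}D(X_j;F_n)}.
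\end{equation}
The choice $D\equiv1$ gives the weights analysed in \cite{SDZ}, and $a_{ni}\equiv1$ gives the weights recommended there.

Let $\bar D=\E D(X;F)$ and $w(x)=D(x;F)/\bar D$. Let $\dot D(y,x)$ be the influence of an observation $x$ on the depth of $y$, as specified in condition C2. Suppressing $\theta$ on the right, define
\begin{align*}
\mu(\theta)&=\E\, w(X)g(X),\qquad \Gamma(\theta)=\E\, w(X)g(X)g(X)^T,\\
\zeta(x)&=k(k-1)\E\big[\{w(X_2)-1\}H(x,X_2,\dots,X_k)\big]+\bar D^{-1}\E\big[g(X)\dot D(X,x)\big],\\
\Omega(\theta)&=\mbox{var}\{w(X)g(X)+\zeta(X)\}+(c_a-1)\,\mbox{var}\{w(X)g(X)\}.
\end{align*}
The first term of $\zeta$, absent when $k=1$, comes from the dependence among pseudo-values. The second comes from estimating the depth, as in \cite{Masse,ZCH}.

\begin{theorem}\label{T1}
Assume conditions C1 and C2 of the Appendix, and let $\theta$ satisfy $\E\|H(\cdot;\theta)\|^2<\infty$. Then $\sum_in\omega_{ni}^2\topr c=c_a\E w(X)^2$, and the following hold.
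\begin{itemize}
\item[(i)] If $\mu(\theta)\ne0$, then $l(\theta)\topr\infty$.
\item[(ii)] If $\mu(\theta)=0$ and $\Gamma(\theta)$ is nonsingular, then $l(\theta)\tod Z^T\Gamma(\theta)^{-1}Z$, where $Z\sim N(0,\Omega(\theta))$.
\end{itemize}
In particular, when $\Gamma(\theta)$ is nonsingular, $l(\theta)/\sum_in\omega_{ni}^2\tod\chi^2_r$ if and only if $\mu(\theta)=0$ and $\Omega(\theta)=c\,\Gamma(\theta)$.
\end{theorem}

\begin{theorem}\label{T2}
Assume C1 and C2, and let C4 hold at $\alpha$.
\begin{itemize}
\item[(i)] If $\mu(\alpha,\cdot)$ has no zero in $B$, then $l(\alpha)\topr\infty$.
\item[(ii)] If $\mu(\alpha,\cdot)$ has a regular zero $\beta_*$ with derivative $J$, and $\Gamma=\Gamma(\alpha,\beta_*)$ is nonsingular, then $l(\alpha)\tod Z^TP(\Gamma,J)Z$, where $Z\sim N(0,\Omega(\alpha,\beta_*))$.
\end{itemize}
\end{theorem}

\begin{remark}\label{R1}\rm
For $D\equiv1$ we have $\mu=\tau$ and $\zeta=0$, so that $\Gamma=\Sigma$ and $\Omega=c\Sigma$ at $\theta_0$. We recover the limits $c\chi_r^2$ and $c\chi_p^2$ of \cite{SDZ}, the latter without assuming a bounded kernel or a consistent profile estimator.

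Condition C1 includes $\max_ia_{ni}=o(\sqrt n)$. This is not stated in \cite{SDZ}, but it cannot be dropped. Take $k=1$, $H=x-\theta$, $X=\pm1$ with equal probabilities, $\omega_{n1}=n^{-1/2}$ and the other weights equal. Then $c=2$, while Lemma \ref{LEL} gives $l(0)\tod(X+Z)^2$ with $Z$ an independent standard normal variable. This limit has second moment $10$, and $2\chi^2_1$ has second moment $12$.
\end{remark}

The spatial depth is $D(y;F)=1-\|R(y)\|$, where $R(y)=\E S(y-X)$, $S(x)=x/\|x\|$ and $S(0)=0$. Its influence function is known (Dang, Serfling and Zhou \cite{DSZ}). The expansion we need requires neither a density nor moments.

\begin{theorem}\label{T3}
If $R(X)\ne0$ almost surely, and in particular if $F$ has no atoms, the spatial depth satisfies C2 with $\dot D(y,x)=-S(R(y))^T\{S(y-x)-R(y)\}$.
\end{theorem}

Thus the depth-weighted ratio tests the equation $\mu(\theta)=0$, which need not hold at $\theta_0$.

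\subsection{Weights based on the depth of the pseudo-values}

A robust Wilks theorem at $\theta_0$ faces two obstacles besides this bias. First, when $k\ge2$, one outlier enters every pseudo-value. Second, a small or zero weight does not remove an outlier from the constraint in (\ref{l}). To see this for $H=x-\theta$, take $p_i=(1-t/n)\omega_{ni}+(t/n)1(i=j)$. The objective in (\ref{l}) is then at most $-2n\log(1-t/n)$. Hence, for a small fixed $t$ and any weights, the confidence region has diameter at least $t\max_{i,j}\|X_i-X_j\|/n$.

The following construction deals with all three problems. Its only tuning parameter is an integer $m\ge1$, an upper bound for the number of outliers. We suppose that $n\ge2(2k+3)m$.

\begin{definition}\label{def}\rm
Given data $\mathbf Y=(Y_1,\dots,Y_n)$ and a value $\theta$, write $H'_I=H((Y_i)_{i\in I};\theta)$ for each $k$-subset $I$ of $\{1,\dots,n\}$.
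\begin{enumerate}
\item {\em Screening.} Take any minimizer $u$ of
\begin{equation}\label{LP}
\sum_I\|H'_I\|^2\Big(1-\sum_{i\in I}u_i\Big)_+\quad\mbox{subject to}\quad u_i\ge0,\ \ \sum_iu_i\le m .
\end{equation}
Put $\cK=\{i:u_i\le1/(2k)\}$. Let $\tilde V_1,\dots,\tilde V_n$ be the pseudo-values computed from the kernel values $\tilde H_I=H'_I1(I\subset\cK)$.
\item {\em Weighting.} Rank the indices in $\cK$ by increasing depth $\{1+n^{-1}\sum_{j=1}^n\|\tilde V_i-\tilde V_j\|\}^{-1}$, breaking ties arbitrarily. Put $v_i=\min\{1,(\mbox{rank}_i-2m)_+/m\}$ for $i\in\cK$, and $v_i=0$ otherwise. Let $\omega^*_{ni}=v_i/\sum_jv_j$.
\item {\em Likelihood.} The trimmed WJEL ratio $l^*(\theta;\mathbf Y)$ is (\ref{l}) with $\omega^*_{ni}$ and $\tilde V_i$, under the additional constraint that $p_i=0$ whenever $\omega^*_{ni}=0$. Its profile version is $l^*(\alpha;\mathbf Y)=\inf_{\beta\in B}l^*(\alpha,\beta;\mathbf Y)$.
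\end{enumerate}
\end{definition}

Problem (\ref{LP}) is a linear program of size $O(n^k)$, and its rounding is the classical one for vertex covers (Hochbaum \cite{Hoch}). The depth in Step 2 is that of \cite{Jiang}, applied to pseudo-values. Trimming pseudo-values goes back to Hinkley and Wang (\cite{HW}). Chaudhuri {\em et al.} (\cite{CLPS}) use a related reweighting by local H\'ajek projections for private estimation with bounded or sub-Gaussian kernels.

Let $\mathbf X=(X_1,\dots,X_n)$, and let $\cN_m(\mathbf X)$ be the set of all samples that differ from $\mathbf X$ in at most $m$ positions. The positions and the new values may depend on $\mathbf X$ in any way. Define
\[
b(\epsilon)=\sup\big\{\E\|g(X,\theta_0)\|\varphi(X):\ 0\le\varphi\le1,\ \E\varphi(X)\le\epsilon\big\}.
\]
Tail functionals of this kind are used for means in \cite{LM,OOR}. Our condition on $m=m_n$ is
\begin{equation}\label{cond}
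\sqrt n\;b(m_n/n)\longrightarrow0 .
\end{equation}

To describe power, we call $(G_n)$ a {\em local sequence with drift $\delta$} if the densities $\pi_n=dG_n/dF$ exist and
\[
\pi_n\le2,\qquad\int|\pi_n-1|\,dF=O(n^{-1/2}),\qquad\sqrt n\,\E_{G_n}H(\cdot;\theta_0)\to\delta\in\R^r .
\]
Here $n$ may run through any infinite set of integers. The null hypothesis is the case $G_n\equiv F$, $\delta=0$. Condition C3 below requires only that $\E\|H(\cdot;\theta_0)\|^2<\infty$ and that $\Sigma$ be nonsingular.

\begin{theorem}\label{T4}
Assume C3 and (\ref{cond}).
\begin{itemize}
\item[(i)] Let $\mathbf X$ be i.i.d.\ from a local sequence with drift $\delta$. Then
\[
\sup_{\mathbf Y\in\cN_m(\mathbf X)}\big|l^*(\theta_0;\mathbf Y)-l_{\rm JEL}(\theta_0;\mathbf X)\big|\topr0 ,
\]
and, for every possibly randomized choice of $\mathbf Y\in\cN_m(\mathbf X)$,
\begin{equation}\label{wilks}
l^*(\theta_0;\mathbf Y)\tod\chi^2_r(\delta^T\Sigma^{-1}\delta).
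\end{equation}
In particular, the limit under $F$ is the central $\chi_r^2$ distribution.
\item[(ii)] Let $\mathbf X$ be i.i.d.\ from $F$. Suppose that C4 holds at $\alpha_0$ and that $\beta_0$ is a regular zero of $\tau(\alpha_0,\cdot)$, with derivative $J$. Then
\[
\sup_{\mathbf Y\in\cN_m(\mathbf X)}\big|l^*(\alpha_0;\mathbf Y)-nW_n(\theta_0)^TP(\Sigma,J)W_n(\theta_0)\big|\topr0,
\]
where $W_n$ is computed from $\mathbf X$. Hence $l^*(\alpha_0;\mathbf Y)\tod\chi^2_p$ for every choice of $\mathbf Y\in\cN_m(\mathbf X)$.
\end{itemize}
\end{theorem}

So the trimmed WJEL of the contaminated sample reproduces the JEL of the unobserved clean sample. Since $\sum_in\omega_{ni}^{*2}\to1$, the self-normalized ratio has the same limits. The next theorem shows that no other method can weaken (\ref{cond}).

\begin{theorem}\label{T5}
Assume C3, and let $1\le m_n\le n$ violate (\ref{cond}). Then, along an infinite set of $n$, there are a local sequence $(G_n)$ with drift $\delta\neq0$ and a randomized choice of $\mathbf Y\in\cN_m(\mathbf X)$, with $\mathbf X$ i.i.d.\ from $F$, such that the total variation distance between the law of $\mathbf Y$ and $G_n^{\otimes n}$ tends to zero.

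Consequently, any test with asymptotic level $\gamma$ under $F$ with $m_n$ outliers has asymptotic power at most $\gamma$ against clean samples from $G_n$. A statistic with property (\ref{wilks}) for all local sequences exists if and only if (\ref{cond}) holds.
\end{theorem}

\begin{remark}\label{R2}\rm
If $\E\|g(X,\theta_0)\|^s<\infty$ for some $s\ge2$, H\"older's inequality and uniform integrability give $b(\epsilon)=o(\epsilon^{1-1/s})$. Then (\ref{cond}) holds for $m=O(n^{(s-2)/(2s-2)})$. In particular, C3 alone allows every fixed $m$. Taking $\varphi\equiv\epsilon$ gives $b(\epsilon)\ge\epsilon\E\|g\|$, so (\ref{cond}) always implies $m=o(\sqrt n)$. For bounded $g$, the two conditions are equivalent.
\end{remark}

\section{Examples}

In the first two examples, $l$ uses the spatial-depth weights of \cite{SDZ}. For a continuous univariate $F$, these have $w=4\min(F,1-F)$ and $c=4/3$.

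\begin{example}[Gini index]\rm
Let $H=\theta(x_1+x_2)-|x_1-x_2|$ and $X=U^{-1/3}$, with $U$ uniform on $(0,1)$. This is the Pareto$(1,3)$ model of \cite{SDZ}, and $\theta_0=1/5$. Since $\E|x-X|=x-3/2+x^{-2}$ for $x\ge1$,
\[
g(x,\theta_0)=2\Big(\frac95-\frac45x-x^{-2}\Big).
\]
From $\E\{4\min(U,1-U)U^t\}=4(1-2^{-t-1})/\{(t+1)(t+2)\}$ we obtain
\[
\mu(\theta_0)=\frac{333\cdot2^{-2/3}-198}{50}\approx0.236 .
\]
By Theorems \ref{T1} and \ref{T3}, the coverage of the spatial-depth WJEL interval tends to zero at every nominal level. (The simulations in \cite{SDZ} have $n\le100$, and we have not attempted to reproduce them.) Here $b(\epsilon)\asymp\epsilon^{2/3}$. So the trimmed WJEL has asymptotically exact coverage with $m=o(n^{1/4})$ outliers, and this range is optimal in the sense of Theorem \ref{T5}.
\end{example}

\begin{example}[A symmetric mean]\rm
Let $k=1$, $H=x-\theta$, and let $F$ be uniform on $(-1/2,1/2)$. Then $w(x)=2-4|x|$, $\mu(0)=0$ and $\zeta(x)=2x|x|$. It follows that $\Gamma=1/24$ and $\Omega=2/15$. The self-normalized WJEL ratio converges to $2.4\chi_1^2$, and a nominal $95\%$ interval has limiting coverage of about $79\%$. Symmetry therefore removes the bias but does not restore the calibration. The trimmed WJEL has the $\chi_1^2$ limit for all $m=o(\sqrt n)$.
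\end{example}

\begin{example}[A heavy-tailed kernel with a bounded projection]\rm
Let $F$ be uniform on $(0,1)$ and $H=|x_1-x_2|^{-1/3}-\theta$, with $H=-\theta$ on the diagonal. Then $h(x,\theta)=\frac32\{x^{2/3}+(1-x)^{2/3}\}-\theta$ is bounded, so Theorem \ref{T4} allows $m=o(\sqrt n)$. One could instead apply a robust method for means to the kernel values on disjoint pairs. These values have tail of order $t^{-3}$, so Theorem \ref{T5} with $k=1$ puts the threshold of that reduced problem at $m=o(n^{1/4})$.
\end{example}

\section{Conclusion}

We have determined the limit of the WJEL ratio under sample-depth weights and characterized when it is chi-square. Weighting screened pseudo-values by their depth gives a Wilks theorem for the original parameter, which survives the largest possible number of outliers.

Two questions remain.
\begin{itemize}
\item The results are asymptotic and the user must supply $m$. Its choice in small samples deserves a numerical study.
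\item Theorem \ref{T5} concerns the full parameter. For a subvector we have proved only that (\ref{cond}) is sufficient.
\end{itemize}

\section{Appendix}

We use the following notation.
\begin{enumerate}
\item $C$ is a constant that does not depend on $n$ or $m$ and may change from line to line. Statements about suprema that may not be measurable are in outer probability.
\item $I$ ranges over the $N=\binom nk$ subsets of $\{1,\dots,n\}$ of size $k$. We take $n\ge2k$ and put $\kappa=k(n-1)/(n-k)\le2k$.
\item For an array $f=(f_I)$ of vectors,
\[
W(f)=\frac1N\sum_If_I,\qquad A_i(f)=\frac{n}{kN}\sum_{I\ni i}f_I,\qquad V_i(f)=\kappa A_i(f)-(\kappa-1)W(f),
\]
and $|f|_n^2=W(\|f\|^2)$. A kernel is identified with its array of values on $\mathbf X$. The identity $nW_n=kA_i(H)+(n-k)W_{n-1}^{(-i)}$ gives $\hat V_i=V_i(H)$. Also $\sum_iV_i(f)=\sum_iA_i(f)=nW(f)$.
\item $a_i=a_{ni}$, $w_i=w(X_i)$ and $\hat w_i=D(X_i;F_n)/\bar D$. Further, $\Lambda_nf=n^{-1}\sum_ia_iw_iA_i(f)$ and $\Lambda f=\E\, w(X_1)f(X_1,\dots,X_k)$. Thus $\mu=k\Lambda H-(k-1)\tau$ and, with $\bar w_n=n^{-1}\sum_ia_iw_i$,
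\begin{equation}\label{split}
n^{-1}\sum_ia_iw_iV_i(f)=\kappa\Lambda_nf-(\kappa-1)\bar w_nW(f).
\end{equation}
\end{enumerate}

The regularity conditions are as follows.

\medskip\noindent(\textbf{C1}) $a_i\ge0$, $\sum_ia_i=n$, $n^{-1}\sum_ia_i^2\to c_a<\infty$ and $\max_ia_i=o(\sqrt n)$.

\medskip\noindent(\textbf{C2}) $0\le D\le1$ and $\bar D>0$. There is a bounded measurable $\dot D$, with $\E\dot D(y,X)=0$ for all $y$, such that
\[
\E\Big\{D(X_1;F_n)-D(X_1;F)-\frac1n\sum_{j=2}^n\dot D(X_1,X_j)\Big\}^2=o(n^{-1}).
\]

\noindent(\textbf{C3}) $\E\|H(\cdot;\theta_0)\|^2<\infty$ and $\Sigma$ is nonsingular.

\medskip\noindent(\textbf{C4}) At the given $\alpha$, the set $B$ is compact and $\E\|H(\cdot;\alpha,\beta)\|^2<\infty$ for some $\beta\in B$. For all $\beta\in B$ and $t>0$, the kernel
\[
U_{\beta,t}=\sup\{\|H(\cdot;\alpha,\beta')-H(\cdot;\alpha,\beta)\|:\ \beta'\in B,\ \|\beta'-\beta\|\le t\}
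\]
is measurable and satisfies $\E U_{\beta,t}+\E U_{\beta,t}^2\le Ct$.

\begin{remark}\rm
C4 is of the type introduced by Huber (\cite{Huber}). It holds for kernels that are Lipschitz in $\beta$ with a square-integrable constant. It also allows jumps in $\beta$, such as $1\{\psi(x_1,\dots,x_k)\le\beta\}$ when $\psi(X_1,\dots,X_k)$ has a bounded density. It implies that the kernels have a square-integrable envelope and that $\mu$ and $\tau$ are Lipschitz in $\beta$. It replaces the smoothness and equicontinuity conditions of \cite{SDZ}; we do not claim that it is implied by them.
\end{remark}

We begin with the lemmas.

\begin{lemma}\label{LPV}
(a) For every array, $\|V_i(f)\|^2\le C\{A_i(\|f\|^2)+W(\|f\|^2)\}$. Hence $\sum_i\|V_i(f)\|^2\le Cn|f|_n^2$.

\noindent(b) $\E\|\hat V_i-g(X_i)\|^2\le C\E\|H\|^2/n$, with $C$ depending only on $k$. Under C1 and for bounded $w$, every symmetric kernel $f$ satisfies $\E\|\Lambda_nf-\Lambda f\|^2\le C\E\|f\|^2/n$.

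\noindent(c) If $\bar f$ is a square-integrable symmetric kernel, then $\max_i\sup_{\|f\|\le\bar f}\|V_i(f)\|=o_p(\sqrt n)$.
\end{lemma}

\pf Part (a) is Jensen's inequality. For (b), recall that a $U$-statistic of degree $k$ in $n$ observations has variance at most $k/n$ times that of its kernel (Hoeffding \cite{Hoef}). Given $X_i$, $A_i(f)$ is a $U$-statistic of degree $k-1$ with mean $f_1(X_i)$, where $f_1(x)=\E f(x,X_2,\dots,X_k)$. Hence
\[
\E\|A_i(f)-f_1(X_i)\|^2+\E\|W(f)-\E f\|^2\le C\E\|f\|^2/n .
\]
As $\kappa=k+O(1/n)$, the first claim follows. For the second, replace $A_i(f)$ by $f_1(X_i)$ using Minkowski's inequality. What remains is a sum of independent terms with variance at most $Cn^{-2}\sum_ia_i^2\,\E\|f\|^2$.

For (c), put $A_i=A_i(\bar f^2)$. Being an average of copies of one integrable variable, $A_1$ is uniformly integrable in $n$. Therefore $\mathbb P(\max_iA_i>\epsilon n)\le\epsilon^{-1}\E A_11(A_1>\epsilon n)\to0$. Now apply (a). \eop

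The next lemma is a deterministic weighted form of the expansion in \cite{Owen}.

\begin{lemma}\label{LEL}
Let $z_1,\dots,z_n\in\R^r$, and let $\omega$ be a probability vector carried by an index set $\mathcal I$. Define $l$ by (\ref{l}) with $z_i$ in place of $\hat V_i$ and with $(p_i)$ carried by $\mathcal I$. Put
\[
T=\sqrt n\sum_i\omega_iz_i,\qquad\hat\Gamma=\sum_i\omega_iz_iz_i^T,\qquad\Delta=n^{-1/2}\max_{i\in\mathcal I}\|z_i\|.
\]
(a) If $\Delta\le1/2$, then $l\ge2\|T\|-2\|\hat\Gamma\|$.

\noindent(b) For each $K$ there is a $C_K$ such that $|l-T^T\hat\Gamma^{-1}T|\le C_K\Delta$ whenever $\|T\|,\|\hat\Gamma\|,\|\hat\Gamma^{-1}\|\le K$ and $\Delta\le1/C_K$.
\end{lemma}

\pf For $\|\lambda\|\Delta\le1/2$, let $\Phi(\lambda)=2n\sum_{i\in\mathcal I}\omega_i\log(1+\lambda^Tz_i/\sqrt n)$. If $(p_i)$ is feasible, the numbers $p_i(1+\lambda^Tz_i/\sqrt n)$ form a probability vector. Nonnegativity of the Kullback--Leibler divergence then gives $l\ge\Phi(\lambda)$. Since $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$,
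\[
|\Phi(\lambda)-Q(\lambda)|\le2\|\lambda\|\Delta\,\lambda^T\hat\Gamma\lambda,\qquad Q(\lambda)=2\lambda^TT-\lambda^T\hat\Gamma\lambda .
\]
Taking for $\lambda$ a unit vector in the direction of $T$ proves (a).

For (b), $Q$ attains its maximum $T^T\hat\Gamma^{-1}T$ at $\lambda_0=\hat\Gamma^{-1}T$, and it is smaller by at least $1/K$ on the sphere $\|\lambda-\lambda_0\|=1$. For small $\Delta$, therefore, $\Phi$ has a maximizer $\hat\lambda$ inside that sphere, with $|\Phi(\hat\lambda)-Q(\lambda_0)|\le C_K\Delta$. Put $p_i=\omega_i/(1+\hat\lambda^Tz_i/\sqrt n)$ on $\mathcal I$. Stationarity gives $\sum_ip_iz_i=0$, and so $\sum_ip_i=\sum_ip_i(1+\hat\lambda^Tz_i/\sqrt n)=1$. This feasible vector shows that $l=\Phi(\hat\lambda)$. \eop

In the next two lemmas, $\beta_*\in B$ is fixed and $\rho(\beta)=n^{-1/2}+\|\beta-\beta_*\|$.

\begin{lemma}\label{LPR}
Let the quantities in Lemma \ref{LEL} be random and depend on $\beta$ in a compact set $B$. Let $\nu$ have a regular zero $\beta_*$ with derivative $J$, and let $T_n=O_p(1)$. Suppose that, uniformly in $\beta$,
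\[
\Delta(\beta)=o_p(1),\qquad\hat\Gamma(\beta)=O_p(1),\qquad T(\beta)=T_n+\sqrt n\,\nu(\beta)+o_p(\sqrt n\rho(\beta)).
\]
Suppose also that, for each $K$, $\hat\Gamma(\beta)$ converges in probability to a nonsingular constant $\Gamma$, uniformly on $\|\beta-\beta_*\|\le K/\sqrt n$. Then
\[
\inf_{\beta\in B}l(\beta)=T_n^TP(\Gamma,J)T_n+o_p(1).
\]
If the hypotheses hold uniformly in a further index, so does the conclusion.
\end{lemma}

\pf Compactness and regularity give $\|\nu(\beta)\|\ge c_0\|\beta-\beta_*\|$ on $B$ for some $c_0>0$. Write $t=\sqrt n(\beta-\beta_*)$. By Lemma \ref{LEL}(a), with probability tending to one, $l(\beta)\ge c_0\|t\|-O_p(1)$ for all $\beta$. By Lemma \ref{LEL}(b), uniformly on $\|t\|\le K$,
\[
l(\beta)=(T_n+Jt)^T\Gamma^{-1}(T_n+Jt)+o_p(1).
\]
The quadratic has a minimizer of order $O_p(1)$, and its minimum is $T_n^TP(\Gamma,J)T_n=O_p(1)$. Let $n\to\infty$ and then $K\to\infty$. \eop

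\begin{lemma}\label{LH}
Assume C1 and C4, and let $w\ge0$ be bounded with $\E w(X)=1$. Put $f_\beta=H(\cdot;\alpha,\beta)-H(\cdot;\alpha,\beta_*)$. Uniformly in $\beta\in B$,
\begin{align}
|f_\beta|_n&=O_p(n^{1/4}\rho(\beta)),\label{H1}\\
n^{-1}\sum_ia_iw_iV_i(f_\beta)&=\mu(\alpha,\beta)-\mu(\alpha,\beta_*)+o_p(\rho(\beta)).\label{H2}
\end{align}
\end{lemma}

\pf We follow the covering argument of \cite{Huber}. For $j\ge0$, let $\rho_j=2^jn^{-1/2}$ and $B_j=\{\beta\in B:\rho_j\le\rho(\beta)<2\rho_j\}$. On $B_j$ we have $\|f_\beta\|\le U_{\beta_*,2\rho_j}$. Hence $\E\sup_B|f_\beta|_n^2/\rho(\beta)^2\le\sum_jC/\rho_j\le C\sqrt n$, which proves (\ref{H1}).

Fix $\epsilon\in(0,1)$. Cover each $B_j$ by at most $C_\epsilon$ balls of radius $\epsilon\rho_j$ with centres in $B_j$, where $C_\epsilon$ does not depend on $j$ or $n$. Let $\beta$ lie in the ball with centre $\beta'$, and put $U=U_{\beta',\epsilon\rho_j}$. Since $\Lambda_n$ and $\Lambda$ are positive,
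\[
\|(\Lambda_n-\Lambda)f_\beta\|\le\|(\Lambda_n-\Lambda)f_{\beta'}\|+|(\Lambda_n-\Lambda)U|+2\Lambda U .
\]
The first two terms have expectation at most $C\sqrt{\rho_j/n}$ by Lemma \ref{LPV}(b). The last is at most $C\epsilon\rho_j$. Thus
\[
\E\sup_{B}\frac{\|(\Lambda_n-\Lambda)f_\beta\|}{\rho(\beta)}\le C\epsilon+CC_\epsilon\sum_j(n\rho_j)^{-1/2}\le C\epsilon+CC_\epsilon n^{-1/4}.
\]
So $\Lambda_nf_\beta=\Lambda f_\beta+o_p(\rho)$ uniformly. The case $a_i=w=1$ gives $W(f_\beta)=\E f_\beta+o_p(\rho)$. Insert these in (\ref{split}) and use $\kappa\to k$, $\bar w_n\topr1$ and $\E\|f_\beta\|\le C\rho(\beta)$ to obtain (\ref{H2}). \eop

The last two lemmas are deterministic, and their constants depend only on $k$. The first shows that the jackknife cancels the leading effect of a few observations on the sum of the other pseudo-values.

\begin{lemma}\label{LC}
Let $\cE$ be a set of $e$ indices, and let $f_I=0$ whenever $I\cap\cE=\emptyset$. Then
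\[
\sum_{i\notin\cE}\|V_i(f)\|^2\le Ce|f|_n^2,\qquad\Big\|\sum_{i\notin\cE}V_i(f)\Big\|\le Ce|f|_n .
\]
\end{lemma}

\pf A fraction at most $ke/n$ of all the sets $I$ meet $\cE$. The same holds among the sets that contain a given $i\notin\cE$. By the Cauchy--Schwarz inequality, $\|W(f)\|^2\le(ke/n)|f|_n^2$ and $\|A_i(f)\|^2\le(ke/n)A_i(\|f\|^2)$ for such $i$. Summing gives the first bound.

If $|I\cap\cE|=j$, the coefficient of $f_I$ in $\sum_{i\notin\cE}V_i(f)$ is
\[
\frac1N\Big\{\frac{\kappa n}{k}(k-j)-(\kappa-1)(n-e)\Big\}=\frac{n\{(n-1)(k-j)-(k-1)(n-e)\}}{N(n-k)} .
\]
For $j=1$ the last expression in braces equals $(k-1)(e-1)$, so the coefficient has modulus at most $2ke/N$. For $j\ge2$ the modulus is at most $2kn/N$, and such sets form a fraction at most $(ke/n)^2$ of all sets. By the Cauchy--Schwarz inequality, each of the two groups contributes at most $2k^2e|f|_n$. \eop

\begin{lemma}\label{LS}
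Fix $\theta$. From the clean sample define $M=|H|_n$ and $L=\max_{|\cA|\le m}\sum_{i\in\cA}\|\hat V_i\|$. For every $\mathbf Y\in\cN_m(\mathbf X)$, the quantities in Definition \ref{def} satisfy
\begin{gather}
n-(2k+3)m\le\sum_iv_i\le n,\qquad\sum_i\|\tilde V_i\|^2\le CnM^2,\label{S1}\\
\max_{i:v_i>0}\|\tilde V_i\|\le L/m+CM,\label{S2}\\
\Big\|\sum_iv_i\tilde V_i-nW_n\Big\|+\Big(\sum_i\|\sqrt{v_i}\,\tilde V_i-\hat V_i\|^2\Big)^{1/2}\le C(L+mM).\label{S3}
\end{gather}
\end{lemma}

\pf Let $\cO=\{i:Y_i\ne X_i\}$. Its indicator is feasible in (\ref{LP}) and has objective value at most $NM^2$. For $I\subset\cK$ we have $1-\sum_{i\in I}u_i\ge1/2$. Hence $|\tilde H|_n^2\le2M^2$. Also $|\cK^c|\le2km$, and at most $3m$ indices in $\cK$ have $v_i<1$. With Lemma \ref{LPV}(a), this proves (\ref{S1}).

Put $\cE=\cO\cup\cK^c$ and $f=\tilde H-H$, so that $\tilde V_i=\hat V_i+V_i(f)$. Lemma \ref{LC} applies, with $e\le(2k+1)m$ and $|f|_n\le3M$. For any set $\cA$ of at most $m$ indices outside $\cE$, it gives
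\begin{equation}\label{small}
\sum_{j\in\cA}\|\tilde V_j\|\le L+\sqrt m\,(CmM^2)^{1/2}\le L+CmM .
\end{equation}
By (\ref{S1}), $n^{-1}\sum_j\|\tilde V_i-\tilde V_j\|$ differs from $\|\tilde V_i\|$ by at most $CM$. The $2m$ least deep indices in $\cK$ include a set $\cA$ of $m$ indices outside $\cO$, and hence outside $\cE$. If $v_i>0$, then $i$ is at least as deep as each $j\in\cA$, so $\|\tilde V_i\|\le\|\tilde V_j\|+CM$. Averaging over $\cA$ and using (\ref{small}) proves (\ref{S2}).

For $s=1$ or $s=1/2$, write
\[
v_i^s\tilde V_i-\hat V_i=V_i(f)1(i\notin\cE)+r_i .
\]
For $i\in\cE$ we have $r_i=v_i^s\tilde V_i-\hat V_i$, and the norms of these terms sum to at most $C(L+mM)$ by (\ref{S2}) and the definition of $L$. For $i\notin\cE$ we have $r_i=(v_i^s-1)\tilde V_i$. At most $3m$ of these are nonzero, and (\ref{small}) gives the same bound for them. So $\sum_i\|r_i\|\le C(L+mM)$. The two bounds of Lemma \ref{LC} and the identity $\sum_i\hat V_i=nW_n$ now give (\ref{S3}). \eop

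\noindent\textbf{PROOF OF THEOREM \ref{T1}.} We first show that
\begin{equation}\label{lin}
\frac1n\sum_ia_i\hat w_i\hat V_i=\mu+\frac1n\sum_j\big[a_j\{w_jg(X_j)-\mu\}+\zeta(X_j)-\E\zeta(X)\big]+o_p(n^{-1/2}).
\end{equation}

Write $\Lambda_nH=\sum_I\xi_I$, where $\xi_I=(kN)^{-1}H_I\sum_{i\in I}a_iw_i$. By C1, $\sum_I\E\|\xi_I\|^2\le C/N$. Subtract from each $\xi_I$ its mean and its projections on the single observations. This does not increase second moments. Two residuals are orthogonal unless their index sets share at least two elements, and each $I$ has at most $CN/n^2$ such partners. The sum of the residuals is therefore $O_p(1/n)$. With $h_w(x)=\E\, w(X_2)H(x,X_2,\dots,X_k)$, computing the projections gives
\[
\Lambda_nH-\Lambda H=\frac1n\sum_j\Big[a_j\{w_jh(X_j)-\Lambda H\}+\frac{(k-1)(n-a_j)}{n-1}\{h_w(X_j)-\Lambda H\}\Big]+O_p(n^{-1}).
\]
The second term in brackets is absent if $k=1$. Replacing $(n-a_j)/(n-1)$ by one changes the sum by $o_p(n^{-1/2})$, as a variance calculation shows. The case $a_i=w=1$ is H\'ajek's expansion
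\begin{equation}\label{haj}
W_n=n^{-1}\sum_jg(X_j)+O_p(n^{-1}),
\end{equation}
whose remainder has second moment at most $C\E\|H\|^2/n^2$. Also $\bar w_nW_n=W_n+\tau(\bar w_n-1)+O_p(n^{-1})$. Substituting in (\ref{split}) gives (\ref{lin}) with $w_i$ in place of $\hat w_i$ and with only the first term of $\zeta$.

It remains to expand $n^{-1}\sum_ia_i(\hat w_i-w_i)\hat V_i$. By C2, $\E(\hat w_i-w_i)^2\le C/n$. By Lemma \ref{LPV}(b) and the Cauchy--Schwarz inequality, replacing $\hat V_i$ by $g(X_i)$ costs $O_p(1/n)$. Replacing $\hat w_i-w_i$ by its linear part from C2 then costs $o_p(n^{-1/2})$. We are left with
\[
n^{-2}\sum_{i\ne j}a_ig(X_i)\dot D(X_i,X_j)/\bar D .
\]
Let $\eta(x)=\E\{g(X)\dot D(X,x)\}/\bar D$, the second term of $\zeta$. It has mean zero, and the kernel $g(y)\dot D(y,x)/\bar D-\eta(x)$ is centred in each argument. The contribution of this kernel has second moment at most $Cn^{-3}\sum_ia_i^2=O(n^{-2})$. The last display is thus $n^{-1}\sum_j(1-a_j/n)\eta(X_j)+O_p(1/n)$, and (\ref{lin}) follows.

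Next, $\hat w_i-w_i$ is bounded, has a law that does not depend on $i$, and tends to zero in probability. So $\E|\hat w_i-w_i|(1+\|g(X_i)\|^2)\to0$. Since $\max_ia_i^2/n\to0$, the weak law for weighted sums and Lemma \ref{LPV}(b) give
\[
\frac1n\sum_ia_i\hat w_i\topr1,\qquad\frac1n\sum_ia_i^2\hat w_i^2\topr c,\qquad\frac1n\sum_ia_i\hat w_i\hat V_i\hat V_i^T\topr\Gamma .
\]
Hence $\sum_in\omega_{ni}^2\topr c$. Apply Lemma \ref{LEL} with $z_i=\hat V_i$ and $\mathcal I=\{1,\dots,n\}$. We have $\hat\Gamma\topr\Gamma$, and $\Delta\topr0$ by Lemma \ref{LPV}(c).

If $\mu\ne0$, then $\|T\|\topr\infty$ by (\ref{lin}), and Lemma \ref{LEL}(a) proves (i). If $\mu=0$, the summands in (\ref{lin}) have average covariance tending to $\Omega$. They satisfy Lindeberg's condition by C1. So $T\tod N(0,\Omega)$, and Lemma \ref{LEL}(b) proves (ii).

In case (ii), the self-normalized limit is a combination of independent $\chi_1^2$ variables whose coefficients are the eigenvalues $\lambda_j$ of $\Gamma^{-1/2}\Omega\Gamma^{-1/2}/c$. If it is $\chi_r^2$, comparing means and variances gives $\sum_j\lambda_j=\sum_j\lambda_j^2=r$. Then every $\lambda_j=1$, that is, $\Omega=c\Gamma$. The converse is clear. \eop

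\noindent\textbf{PROOF OF THEOREM \ref{T2}.} In case (i), take any $\beta_*\in B$. With probability tending to one, $\omega_{ni}\le Ca_i/n$ for all $i$. By Lemma \ref{LPV}(a), for every envelope $\bar f$,
\[
\E\sup_{\|f\|\le\bar f}n^{-1}\sum_ia_i\|V_i(f)\|^2\le C\E\bar f^2 .
\]
The envelope of all the kernels gives $\sup_B\|\hat\Gamma(\beta)\|=O_p(1)$. The envelope $U_{\beta_*,K/\sqrt n}$ and the preceding proof show that $\hat\Gamma(\beta)\topr\Gamma(\alpha,\beta_*)$, uniformly on $\|\beta-\beta_*\|\le K/\sqrt n$. Lemma \ref{LPV}(c) gives $\sup_B\Delta(\beta)=o_p(1)$. By Lemma \ref{LPV}(a) and (\ref{H1}),
\[
\Big\|\frac1n\sum_ia_i(\hat w_i-w_i)V_i(f_\beta)\Big\|\le C\Big\{\frac1n\sum_ia_i^2(\hat w_i-w_i)^2\Big\}^{1/2}|f_\beta|_n=O_p(n^{-1/4}\rho(\beta)).
\]
Together with (\ref{H2}) and the Lipschitz property of $\mu$, this gives, uniformly on $B$,
\[
T(\beta)=T(\beta_*)+\sqrt n\{\mu(\alpha,\beta)-\mu(\alpha,\beta_*)\}+o_p(\sqrt n\rho(\beta)).
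\]
In case (i), $T(\beta)/\sqrt n$ converges uniformly in probability to $\mu(\alpha,\beta)$, which is bounded away from zero. Lemma \ref{LEL}(a) applies. In case (ii), apply Lemma \ref{LPR} with $T_n=T(\beta_*)\tod Z$. \eop

\noindent\textbf{PROOF OF THEOREM \ref{T3}.} If $D(y;F)=0$, then $F$ is carried by an open half-line starting at $y$. Such points $y$ form an $F$-null set, so $\bar D>0$.

Put $R_1=R(X_1)$ and $\xi=n^{-1}\sum_{j\ge2}\{S(X_1-X_j)-R_1\}-R_1/n$. Then $D(X_1;F_n)=1-\|R_1+\xi\|$. If $R_1\ne0$,
\[
0\le\|R_1+\xi\|-\|R_1\|-S(R_1)^T\xi\le\min\{2\|\xi\|,\ \|\xi\|^2/(2\|R_1\|)\}.
\]
Given $X_1$, the second and fourth moments of $\|\xi\|$ are at most $C/n$ and $C/n^2$. So $n$ times the second moment of this remainder is at most $C\E\min\{1,(n\|R_1\|^2)^{-1}\}$, which tends to zero by dominated convergence. The term $R_1/n$ is negligible, and C2 follows.

Now let $F$ have no atoms, and suppose that $R(y)=R(y')=0$ with $y\ne y'$. For any vectors $z,z'$,
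\[
\{S(z)-S(z')\}^T(z-z')=(\|z\|+\|z'\|)\{1-S(z)^TS(z')\}\ge0 .
\]
With $z=y-X$ and $z'=y'-X$, the left side has mean zero. Thus $F$ is carried by the line through $y$ and $y'$ and gives no mass to the segment $[y,y']$. The zeros of $R$ on that line are covered by countably many such null segments. If $R$ has at most one zero, its zero set is also null. Hence $R(X)\neq0$ almost surely. \eop

\noindent\textbf{PROOF OF THEOREM \ref{T4}.} By Remark \ref{R2}, $m=o(\sqrt n)$.

(i) We work at $\theta_0$, with $\mathbf X$ drawn from $G_n$. Since $\pi_n\le2$, we have $\E_{G_n}\|H\|^2\le C$ and $M=O_p(1)$. Let $h_n,\tau_n,g_n$ be the analogues of $h,\tau,g$ under $G_n$. As $|\pi_n-1|\le1$, we have $\E_F\pi_n^2=1+O(n^{-1/2})$. The Cauchy--Schwarz inequality gives
\[
\|h_n(x)-h(x)\|^2\le\{(\E_F\pi_n^2)^{k-1}-1\}\,\E_F\|H(x,X_2,\dots,X_k)\|^2 .
\]
Since $\tau_n=O(n^{-1/2})$, it follows that $\E_{G_n}\|g_n-g\|^2=O(n^{-1/2})$. Lemma \ref{LPV}(b) and (\ref{haj}), applied under $G_n$, yield
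\begin{gather}
\sum_i\|\hat V_i-g(X_i)\|^2=O_p(\sqrt n),\label{app}\\
\sqrt nW_n=\sqrt n\,\tau_n+n^{-1/2}\sum_i\{g(X_i)-\E_{G_n}g\}+o_p(1).\nonumber
\end{gather}
The variable $\|g(X)\|^2$ is uniformly integrable under $(G_n)$. Moreover $\E_{G_n}g\to0$ and $\E_{G_n}gg^T\to\Sigma$. Lindeberg's theorem and the weak law therefore give
\begin{equation}\label{clt}
\sqrt nW_n\tod N(\delta,\Sigma),\qquad n^{-1}\sum_i\hat V_i\hat V_i^T\topr\Sigma .
\end{equation}

We next bound $L$. Let $\cA$ index the $m$ largest values of $\|g(X_i)\|$, with ties broken at random. Put $\varphi(x)=\mathbb P(1\in\cA\mid X_1=x)$. The function $\varphi\pi_n/2$ takes values in $[0,1]$ and has $F$-mean $m/(2n)$. Hence
\[
\E\sum_{i\in\cA}\|g(X_i)\|=n\int\|g\|\varphi\pi_n\,dF\le2n\,b(m/n).
\]
With (\ref{app}) and (\ref{cond}), this gives
\begin{equation}\label{Lb}
L+mM=O_p\{n\,b(m/n)+\sqrt m\,n^{1/4}+m\}=o_p(\sqrt n).
\end{equation}

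Apply Lemma \ref{LEL} with $z_i=\tilde V_i$, weights $\omega^*_{ni}$ and $\mathcal I=\{i:v_i>0\}$. By Lemma \ref{LS}, (\ref{clt}) and (\ref{Lb}), uniformly in $\mathbf Y\in\cN_m(\mathbf X)$,
\[
T=\sqrt nW_n+o_p(1),\qquad\hat\Gamma=\Sigma+o_p(1),\qquad\Delta=o_p(1).
\]
So $l^*(\theta_0;\mathbf Y)=nW_n^T\Sigma^{-1}W_n+o_p(1)$ uniformly. The same expansion holds for $l_{\rm JEL}(\theta_0;\mathbf X)$, because $\max_i\|\hat V_i\|\le L$. Now (\ref{clt}) proves (i).

(ii) Take $\beta_*=\beta_0$, and write $L(\beta)$ and $M(\beta)$ for the quantities of Lemma \ref{LS} at $(\alpha_0,\beta)$. All bounds below are uniform in $\beta$ and $\mathbf Y$. By C4, $M(\beta)=O_p(1)$. By Lemma \ref{LPV}(c), $L(\beta)/m\le\max_i\|\hat V_i(\alpha_0,\beta)\|=o_p(\sqrt n)$. Hence (\ref{S1}) and (\ref{S2}) give $\hat\Gamma(\beta)=O_p(1)$ and $\Delta(\beta)=o_p(1)$.

By the Cauchy--Schwarz inequality, Lemma \ref{LPV}(a), (\ref{H1}) and (\ref{Lb}),
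\[
L(\beta)\le L(\beta_0)+C\sqrt{mn}\,|f_\beta|_n=o_p(\sqrt n)+O_p(\sqrt m\,n^{3/4}\rho(\beta)).
\]
As $m=o(\sqrt n)$, we get $L(\beta)+mM(\beta)=o_p(n\rho(\beta))$. Now (\ref{S1}), (\ref{S3}) and (\ref{H2}) with $a_i=w=1$ give
\[
T(\beta)=\sqrt nW_n(\theta_0)+\sqrt n\,\tau(\alpha_0,\beta)+o_p(\sqrt n\rho(\beta)).
\]
On $\|\beta-\beta_0\|\le K/\sqrt n$, (\ref{S3}) and (\ref{H1}) also give $n^{-1}\sum_i\|\sqrt{v_i}\,\tilde V_i-\hat V_i(\theta_0)\|^2=o_p(1)$. So $\hat\Gamma(\beta)\topr\Sigma$ uniformly there. Lemma \ref{LPR} proves the expansion. The limit is $\chi_p^2$ because $\Sigma^{1/2}P(\Sigma,J)\Sigma^{1/2}$ is an orthogonal projection of rank $r-q=p$. \eop

\noindent\textbf{PROOF OF THEOREM \ref{T5}.} As in the usual lower bounds for means (see \cite{LM}), the adversary removes part of a tail. We work at $\theta_0$ and along a subsequence on which $\sqrt n\,b(m/n)$ is bounded away from zero. Since $b(\epsilon)=o(\sqrt\epsilon)$, we have $m\to\infty$ along it.

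Put $\epsilon'=\min\{m/(2n),n^{-1/2}\}$. The inequalities $b(\epsilon/2)\ge b(\epsilon)/2$ and $b(\epsilon)\ge\epsilon\E\|g\|$ show that $\sqrt n\,b(\epsilon')$ is also bounded away from zero. Choose $0\le\varphi\le1$ with $\E\varphi\le\epsilon'$ and $\E\|g\|\varphi\ge b(\epsilon')/2$. Split $\R^d$ into $2r$ sets according to the index and sign of a coordinate of $g$ with largest modulus. Restricting $\varphi$ to a suitable one of these sets gives $\|\E g\varphi\|\ge b(\epsilon')/(4r^{3/2})$. After multiplying by a factor in $(0,1]$ and passing to a further subsequence, we obtain functions $0\le\varphi_n\le1$ with
\[
\epsilon_n:=\E\varphi_n\le\epsilon',\qquad\sqrt n\,\E g\varphi_n\to-\delta\ne0 .
\]

Let $\pi_n=(1-\varphi_n)/(1-\epsilon_n)$. Then $\pi_n\le2$ and $\int|\pi_n-1|\,dF\le4\epsilon_n\le4n^{-1/2}$. Expanding the product gives
\[
(1-\epsilon_n)^k\E_{G_n}H=\E\Big[H\prod_{j=1}^k\{1-\varphi_n(X_j)\}\Big]=-\E g\varphi_n+o(\epsilon_n).
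\]
Indeed, each term with at least two factors $\varphi_n$ has norm at most
\[
\E\|H\|\varphi_n(X_1)\varphi_n(X_2)\le\epsilon_n\{\E\|H\|^2\varphi_n(X_1)\varphi_n(X_2)\}^{1/2}=o(\epsilon_n).
\]
Thus $(G_n)$ is a local sequence with drift $\delta$.

Given $\mathbf X$ from $F$, mark each $X_i$ independently with probability $\varphi_n(X_i)$. Replace the marked points by independent draws from $G_n$. The result is i.i.d.\ with $F$-density $1-\varphi_n+\epsilon_n\pi_n=\pi_n$. The number of marks is binomial with mean at most $m/2$, so by Chebyshev's inequality it exceeds $m$ with probability at most $2/m$. On that event, leave $\mathbf X$ unchanged instead. This defines $\mathbf Y\in\cN_m(\mathbf X)$, and its law is within $2/m\to0$ of $G_n^{\otimes n}$ in total variation.

The statement about tests follows at once. A statistic satisfying (\ref{wilks}) would converge to a central $\chi^2_r$ on this $\mathbf Y$ and to a noncentral one on clean samples from $G_n$, which is impossible. When (\ref{cond}) holds, Theorem \ref{T4} supplies such a statistic. \eop

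\end{document}
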